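# The Monge Gap Objective: A Regression in Disguise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uscidda and Cuturi learn an optimal transport (OT) map $T^\star$ by minimizing, over unconstrained vector fields, a Wasserstein fitting loss plus the Monge gap. We ask what this sum looks like to a gradient method. In dimension $d\ge2$ it is convex only when $T^\star$ is a homothety. We show nevertheless that, at unit weight, its gradient agrees with that of the supervised loss $\|T-T^\star\|^2$ up to a small *relative* error, at *every* map $T$, when the source and target are suitably close. Gradient descent then converges linearly from any initialization. For perturbations of a Gaussian, the required closeness and the rate are independent of the dimension. The proof rests on a new bound for the holonomy of Wasserstein triangles with one arbitrary vertex. Some closeness is needed: between a cube and a certain box in $\mathbb R^3$, a non-optimal linear map is Clarke stationary for every regularization weight.

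## 1. Introduction

Least squares would recover a transport map $T^\star$ if its values could be observed. When only the source $\mu$ and the target $\nu$ are available, that regression must be replaced by an objective built from the two distributions. The replacement is useful only if its minimizer can be found.

**The Monge gap.** For the quadratic cost and the reference measure $\mu$, Uscidda and Cuturi (2023) minimize
$$
\mathcal L_\lambda(T)=W_2^2(T\sharp\mu,\nu)+\lambda\mathcal M(T),\qquad 
\mathcal M(T)=\|T-\mathrm{Id}\|_{L^2(\mu)}^2-W_2^2(\mu,T\sharp\mu).
$$
They allow other fitting losses, but suggest this one, with $\lambda=1$, on grounds of homogeneity. They show that $\mathcal M$ is convex and that the global minimizers of the sum are OT maps. The fitting loss is not convex, so this leaves open where a gradient method ends up.

**A cancellation.** If $\nu=\mu$, the two Wasserstein terms in $\mathcal L_1$ cancel, and $\mathcal L_1$ is exactly the supervised loss. Does the cancellation survive in the gradients when $\nu\ne\mu$?

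The gradients involve OT maps issued from $T\sharp\mu$. During training this measure is arbitrary, and such maps can be very unstable. Moreover, exact convergence requires an error that vanishes in proportion to $\|T-T^\star\|$.

**Contributions.**

- We bound the displacement caused by following OT maps around a triangle $\mu\to\alpha\to\nu\to\mu$. The bound is linear in $W_2(\alpha,\nu)$, with a small constant that does not depend on $\alpha$ (Theorem 3.4).
- We deduce that the cancellation survives, with an error that is optimal up to logarithms (Theorem 4.1). For all $\lambda\ge1$, gradient descent converges linearly from any starting map (Corollary 4.2).
- We determine exactly when $\mathcal L_\lambda$ is convex, and show that it never has a spurious local minimum if $\mu$ has a density (§6.1).
- We construct a linear OT problem with a spurious stationary point that no weight $\lambda$ removes (Theorem 6.3).

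The convergence results are global in $T$ but perturbative in $(\mu,\nu)$, and the constants are not optimized. We work throughout with the population objective, without entropic smoothing.

## 2. Background on optimal transport

**Notation.** All measures have finite second moments, and $\mu$ has a density. We write $T^\star=\nabla u_\star$ for the Brenier map from $\mu$ to $\nu$, and $\mathcal H=L^2(\mu;\mathbb R^d)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a map or of a random vector, and $X\sim\mu$.

**Maximal correlation.** Let $\Phi_\beta(T)=\max\mathbb E\langle T(X),B\rangle$, the maximum being over couplings of $X$ with $B\sim\beta$. Then
$$
\mathcal L_\lambda(T)=\|T\|^2+\|T^\star\|^2-2\Phi_\nu(T)+2\lambda\big(\Phi_\mu(T)-\langle T,\mathrm{Id}\rangle\big).\tag{1}
$$
The functional $\Phi_\beta$ is the support function of the weakly compact convex set of conditional means $\mathbb E[B\mid X]$. Its subgradients are therefore the conditional means of maximizing couplings.

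Call $T$ *regular* if $T\sharp\mu$ has a density. By Brenier's theorem the maximizing couplings are then unique. Thus $\mathcal L_\lambda$ is Gateaux differentiable at $T$, with
$$
\tfrac12\nabla\mathcal L_\lambda(T)(X)=T(X)-Y+\lambda(S-X).\tag{2}
$$
Here $S$ and $Y$ are the images of $T(X)$ under the Brenier maps from $T\sharp\mu$ to $\mu$ and to $\nu$.

**Stationary points.** The objective is locally Lipschitz, and $\partial\mathcal L_\lambda$ denotes its Clarke subdifferential. This set is convex, is weakly compact, and contains the Gateaux gradient when there is one. It also contains all weak limits of gradients at maps $T_n\to T$ (Clarke, 1983, Ch. 2). A map is *stationary* if $0\in\partial\mathcal L_\lambda(T)$.

**Interpolation through a pivot.** Let $Z$ have a density. Let $S$ and $Y$ be its images under Brenier maps onto measures with densities $p$ and $q$. Then $N_t=(1-t)S+tY$ has a density $p_t$, and
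$$
p_t(N_t)\le p(S)^{1-t}q(Y)^t\quad\text{a.s.}\tag{3}
$$
This follows from the Jacobian equation and the concavity of $\log\det$ (McCann, 1997; Ambrosio et al., 2008, Lemma 5.5.3 and proof of Proposition 9.3.9).

## 3. The Holonomy of a Pivot

Write $T^\star=\mathrm{Id}+b$. In this section $b$ is a gradient field on $\mathbb R^d$ with Lipschitz constant at most $1/2$, so $T^\star$ is a bi-Lipschitz homeomorphism.

**Definition 3.1 (Holonomy).** A *pivot* is a probability measure $\alpha$ with a density. Let $Z\sim\alpha$, and let $S\sim\mu$ and $Y\sim\nu$ be its images under Brenier maps. Set
$$
S'=(T^\star)^{-1}(Y),\qquad \bar S=\tfrac12(S+S').
$$
The *holonomy* of $\alpha$ is $h=\|S'-S\|$.

Thus $S'\sim\mu$ is the point reached from $S$ after one turn around $\mu\to\alpha\to\nu\to\mu$.

### 3.1. Flat Pairs.

We will need the midpoint $\bar S$ to be almost uncompressed.

**Definition 3.2 (Flatness).** Let $0<\varepsilon\le1/2$. The pair $(\mu,\nu)$ is *$\varepsilon$-flat* if $\mu$ is log-concave, $b$ is $\varepsilon$-Lipschitz, and for every pivot there is a random vector $R$, possibly on a larger probability space, such that
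$$
\mathrm{law}(R)\le(1+\varepsilon^2)\mu,\qquad\|R-\bar S\|\le\varepsilon h.
$$

The following conditions make no reference to pivots. They are verified in Appendix A.

**Proposition 3.3 (Examples).** *The pair $(\mu,\nu)$ is $\varepsilon$-flat in each of these cases.*

1. *The densities are $e^{-|x|^2/2-g_0}$ and $e^{-|x|^2/2-g_1}$, where each $g_i$ is smooth and satisfies $|\nabla g_i|\le\varepsilon/2$ and $\|\nabla^2g_i\|_{\rm HS}\le\varepsilon/2$ everywhere.*
2. *The source is uniform on a product of intervals, and $T^\star=\mathrm{diag}(a_i)$ with $\sum_i(a_i-1)^2\le\varepsilon^2$.*
3. *The source is uniform on a convex body lying between concentric balls of radii $r$ and $\kappa r$, and $b$ is any gradient field with $\mathrm{Lip}(b)\le\varepsilon^3/(100d\kappa)$.*

### 3.2. The Holonomy Inequality.

**Theorem 3.4.** *There are universal constants $C,\varepsilon_0>0$ with the following property. If $(\mu,\nu)$ is $\varepsilon$-flat and $\varepsilon\le\varepsilon_0$, then every pivot satisfies*
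$$
h\le C\varepsilon\log^3(1/\varepsilon)\,W_2(\alpha,\nu).
$$

We compare the averages of one semiconvex function under $\mu$ and under $\mathrm{law}(R)$. Optimality forces them to differ by about $h^2/8$. Amplifying the difference between the two measures gives an upper bound with a constant below $1/8$.

*Proof.* Set
$$
t=\frac1{\log(1/\varepsilon)},\qquad s=1-t,\qquad \eta=\Big(\frac{32\varepsilon}{t^2}\Big)^2.
$$
Choose $\varepsilon_0$ so that $t\le1/2$, $\eta\le1$ and $\varepsilon\le t/100$.

Write $Z=\nabla u(S)$ with $u$ convex. Put $f=u-u_\star\in L^1(\mu)$ and $w=\|\nabla f(S)\|=\|Z-T^\star(S)\|$. At every differentiability point $x$ of $u$,
$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac{1+\varepsilon}2|y-x|^2.\tag{4}
$$
Let $\beta=\mathrm{law}(R)$ and $I=\int f\,d(\beta-\mu)$.

*Step 1: a lower bound on $I$.* Let $\delta=Y-T^\star(S)$. The pair $(Z,Y)$ is optimal and $T^\star(S)\sim\nu$, so $\|\nabla f(S)-\delta\|\le\|\nabla f(S)\|$. Hence
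$$
\mathbb E\langle\nabla f(S),\delta\rangle\ge\tfrac12\|\delta\|^2\ge\tfrac12(1-\varepsilon)^2h^2.
$$
Since $\|\delta-(S'-S)\|\le\varepsilon h$, flatness gives $\|R-S-\delta/2\|\le\frac32\varepsilon h$. It also gives $\|R-S\|\le(\frac12+\varepsilon)h$. Apply (4) with $(x,y)=(S,R)$:
$$
I\ge\Big[\tfrac14(1-\varepsilon)^2-\tfrac{1+\varepsilon}2\big(\tfrac12+\varepsilon\big)^2\Big]h^2-\tfrac32\varepsilon wh
\ge\big(\tfrac18-\tfrac32\varepsilon\big)h^2-\tfrac32\varepsilon wh.\tag{5}
$$

*Step 2: amplification.* Since $\beta\le(1+\eta)\mu$, the measure
$$
\mu'=\mu+\frac{\mu-\beta}{\eta}
$$
is a probability measure. It satisfies $\mu'\le(1+1/\eta)\mu\le\varepsilon^{-2}\mu$.

Let $U\sim\mu$, and let $U'=\nabla v(U)\sim\mu'$ with $v$ convex and lower semicontinuous. Put $\Delta=U'-U$, $U_r=U+r\Delta$ and $k=\sqrt\eta\,\|\Delta\|$. We claim that
$$
sk\le\big(\tfrac12-\tfrac t8\big)h.\tag{6}
$$

Consider
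$$
\varphi(z)=\frac1s\Big(\tfrac12|z|^2-\big(\tfrac t2|\cdot|^2+sv\big)^*(z)\Big),
$$
where $*$ denotes convex conjugation. This function is $C^{1,1}$, its Hessian lies between $-1/t$ and $1/s$, and $\nabla\varphi(U_s)=\Delta$. Taylor's formula at $U_s$ gives
$$
\varphi(U')-\varphi(U_s)\ge\tfrac t2|\Delta|^2,\qquad
\varphi(U_s)-\varphi(U)\ge\tfrac s2|\Delta|^2.
$$
Also $|\nabla\varphi(U)|\le(1+s/t)|\Delta|=|\Delta|/t$. Since $\beta\le2\mu$, this yields $\|\nabla\varphi(R)\|\le\sqrt2\|\Delta\|/t$.

Both $S$ and $S'$ have law $\mu$. Expanding $\varphi$ at $R$, we obtain
$$
\begin{aligned}
\tfrac12k^2\le\eta\int\varphi\,d(\mu'-\mu)
&=\mathbb E\big[\tfrac12\varphi(S)+\tfrac12\varphi(S')-\varphi(R)\big]\\
&\le\frac{\sqrt2\|\Delta\|}{t}\,\varepsilon h+\frac1{2s}\big(\tfrac14+\varepsilon^2\big)h^2.
\end{aligned}
$$
By the choice of $\eta$, this implies $k^2\le\frac t{11}kh+\frac1s(\frac12+\varepsilon)^2h^2$. Consequently
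$$
sk\le\Big(\tfrac t{11}+\sqrt s\big(\tfrac12+\varepsilon\big)\Big)h.
$$
Now (6) follows from $\sqrt s\le1-t/2$ and $\varepsilon\le t/100$. In particular $k\le h$.

*Step 3: an upper bound on $I$.* By (3) and the log-concavity of $\mu$, we have $\mathrm{law}(U_r)\le\varepsilon^{-2r}\mu$. Therefore
$$
\|\nabla f(U_r)\|\le\varepsilon^{-t}w=ew\qquad(0\le r\le t).
$$
Almost surely the segment $[U,U']$ lies in the interior of the support of $\mu$, where $f$ is locally Lipschitz. Integrate $\nabla f$ from $U$ to $U_t$, then use (4) from $U_t$ to $U'$. This gives
$$
\mathbb E[f(U)-f(U')]\le ew\|\Delta\|+\tfrac{1+\varepsilon}2s^2\|\Delta\|^2.
$$
The left side equals $I/\eta$. By (6),
$$
I\le e\sqrt\eta\,wh+\big(\tfrac18-\tfrac t{18}+\tfrac\varepsilon8\big)h^2.\tag{7}
$$

*Step 4: conclusion.* Comparing (5) and (7) gives $\frac t{30}h\le(e\sqrt\eta+\frac32\varepsilon)w$. Hence $h\le C\varepsilon t^{-3}w$.

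It remains to bound $w$, by a standard argument (see Manole et al., 2024). The function $G(x,z)=u_\star(x)+u_\star^*(z)-\langle x,z\rangle$ satisfies
$$
\frac{|z-T^\star x|^2}{2(1+\varepsilon)}\le G(x,z)\le\frac{|z-T^\star x|^2}{2(1-\varepsilon)}.
$$
Optimality of $(S,Z)$ gives $\mathbb EG(S,Z)\le\mathbb EG(S',Z)$. Thus $w^2\le3\|Z-Y\|^2=3W_2^2(\alpha,\nu)$. ∎

## 4. Descending the Monge Gap Objective

### 4.1. Comparison with the Supervised Loss.

Define the remainder $\mathcal E=\mathcal L_1-\|\cdot-T^\star\|^2$, so that
$$
\mathcal L_\lambda(T)=\|T-T^\star\|^2+(\lambda-1)\mathcal M(T)+\mathcal E(T).\tag{8}
$$

**Theorem 4.1.** *Let $(\mu,\nu)$ be $\varepsilon$-flat with $\varepsilon\le\varepsilon_0$. Set $\theta=C'\varepsilon\log^3(1/\varepsilon)$, where $C'$ is a sufficiently large universal constant. For all $T_0,T_1\in\mathcal H$,*
$$
|\mathcal E(T_1)-\mathcal E(T_0)|\le\theta\,\|T_1-T_0\|\,\big(\|T_0-T^\star\|+\|T_1-T^\star\|\big).\tag{9}
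$$
*In particular, for every $T\in\mathcal H$ and every $\xi\in\partial\mathcal L_1(T)$,*
$$
\big\|\tfrac12\xi-(T-T^\star)\big\|\le\theta\,\|T-T^\star\|.\tag{10}
$$

*Proof.* Let $T$ be regular, and use the pivot $\alpha=T\sharp\mu$ with $Z=T(X)$. Substituting $Y=S'+b(S')$ in (2) gives
$$
\tfrac12\nabla\mathcal E(T)(X)=(S-S')+b(X)-b(S').
$$
We have $\|Z-Y\|=W_2(\alpha,\nu)\le\|T-T^\star\|$. It follows that
$$
\|X-S'\|\le2\|T^\star(X)-Y\|\le4\|T-T^\star\|.
$$
Theorem 3.4 now yields $\|\nabla\mathcal E(T)\|\le2\theta\|T-T^\star\|$.

Suppose that $T_i=F_i+\tau\,\mathrm{Id}$ for $i=0,1$, where $F_0,F_1$ take finitely many values and $\tau>0$. Every map on the segment $[T_0,T_1]$ is then regular, and integrating the gradient bound proves (9). Such pairs are dense in $\mathcal H^2$, so (9) holds everywhere.

Finally, (9) bounds the local Lipschitz constant of $\mathcal E$ at $T$ by $2\theta\|T-T^\star\|$. This gives (10). ∎

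**On the size of $\theta$.** Let $\mu$ be uniform on $[-\frac12,\frac12]$, with $T^\star=(1+\varepsilon)\mathrm{Id}$ and $T=-\mathrm{Id}$. Then (10) requires $\theta\ge2\varepsilon/(2+\varepsilon)$. The dependence on $\varepsilon$ is thus optimal up to the logarithm.

### 4.2. Global Convergence.

Decrease $\varepsilon_0$ so that $\theta\le1/4$.

**Corollary 4.2.** *Let $(\mu,\nu)$ be $\varepsilon$-flat with $\varepsilon\le\varepsilon_0$. Let $\lambda\ge1$ and $0<\tau\le1/(2\lambda-1)$. From any $T_0\in\mathcal H$, the iterates*
$$
T_{n+1}=T_n-\tfrac\tau2\xi_n,\qquad \xi_n\in\partial\mathcal L_\lambda(T_n),
$$
*satisfy*
$$
\|T_n-T^\star\|\le\big(1-\tau(1-\theta)\big)^n\|T_0-T^\star\|.
$$
*In particular, $T^\star$ is the only stationary point of $\mathcal L_\lambda$.*

*Proof.* Put $E=T_n-T^\star$. By (8), (9) and Clarke's sum rule,
$$
\tfrac12\xi_n=E+(\lambda-1)m+\rho,\qquad\|\rho\|\le\theta\|E\|.
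$$
Here $m=\mathbb E[S-X\mid X]$, for some $S\sim\mu$ optimally coupled to $T_n(X)$.

Optimality gives $\langle m,T_n\rangle\ge0$. Since $u_\star$ is $\frac12$-strongly convex and $\mathbb Eu_\star(S)=\mathbb Eu_\star(X)$, we also have $-\langle m,T^\star\rangle\ge\frac14\|S-X\|^2$. Hence $\langle m,E\rangle\ge\frac14\|m\|^2$.

The step size satisfies $\tau(\lambda-1)\le(1-\tau)/2$. Expanding the square therefore gives
$$
\|(1-\tau)E-\tau(\lambda-1)m\|\le(1-\tau)\|E\|.
$$
Adding $\tau\|\rho\|$ proves the contraction. ∎

**Parameterized maps.** For $\lambda=\tau=1$, the step at a regular map is $T(X)\leftarrow X+Y-S$, and it contracts by the factor $\theta$. Suppose each step is followed by an exact least-squares fit in a class $\mathcal F\subset\mathcal H$, which need not be convex. The triangle inequality gives
$$
\|T_{n+1}-T^\star\|\le2\theta\|T_n-T^\star\|+\mathrm{dist}(T^\star,\mathcal F).
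$$
The error after $n$ steps is thus at most $(2\theta)^n\|T_0-T^\star\|+2\,\mathrm{dist}(T^\star,\mathcal F)$.

**Nearly affine maps.** Let $A$ be positive definite, and use the ground cost $\langle z-y,A^{-1}(z-y)\rangle$ in the fitting loss. Change variables by $x\mapsto A^{1/2}x$ in the source and $z\mapsto A^{-1/2}(z-c)$ in the target. This preserves the Monge gap and restores the Euclidean fitting loss.

The results above therefore hold near any map $x\mapsto Ax+c$, with flatness, norms and gradients taken in the new variables. For $A=aI_d$, this is the original objective with $\lambda\ge a$.

## 5. Related works

**Flows towards OT maps.** Angenent et al. (2003) decrease the transport cost among maps that already push $\mu$ onto $\nu$. The closest convergence theorem we know is due to Dumont et al. (2026). They prove exponential convergence of the relative entropy flow *constrained to gradients of convex functions*, for strongly log-concave targets. They need no closeness between source and target, but their loss uses the target density. Corollary 4.2 concerns explicit, unconstrained steps on a nonconvex loss. For convexity of the Monge gap alone, see also Peyré (2025, §3.4).

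**Compositions of Brenier maps.** Abdelgalil and Georgiou (2024) study holonomy for linear maps between Gaussians. For standard Gaussian $\mu$, the generalized Talagrand inequality of Kolesnikov (2010, Remark 4.1) gives $\|Y-S\|^2\le2\,\mathrm{KL}(\nu|\mu)$. That bound is uniform in the pivot, but does not shrink as $\alpha\to\nu$. The stability estimate of Manole et al. (2024) gives $h\le(2+O(\varepsilon))W_2(\alpha,\nu)$, whose constant is too large for a contraction. Theorem 3.4 replaces it by one that tends to zero with $\varepsilon$.

**Tools.** The use of density bounds along a geodesic in Step 3 follows Peyre (2018). Step 2 is akin to the comparison of Wasserstein and Zolotarev distances by Bołbotowski and Bouchitté (2025). Section 6 uses the comonotonic additivity of maximal correlations (Ekeland et al., 2012) and the lexicographic limit of Carlier et al. (2010).

## 6. Beyond Flat Pairs

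In this section $\nu$ is arbitrary and $\lambda>0$.

### 6.1. Convexity and Local Minima.

**Proposition 6.1 (Convexity).** *If $d=1$, then $\mathcal L_\lambda$ is convex if and only if $T^\star$ is $\lambda$-Lipschitz on a set of full measure. If $d\ge2$, it is convex if and only if $T^\star=a\,\mathrm{Id}+c$ with $0\le a\le\lambda$.*

*Proof.* Let $G=\lambda\Phi_\mu-\Phi_\nu$. By (1), convexity of $G$ implies that of $\mathcal L_\lambda$. The converse follows by letting $t\downarrow0$ in $(\mathcal L_\lambda(tT)-\mathcal L_\lambda(0))/t$.

Let $d=1$, and write $Q$ for quantile functions. Then $G(T)=\int_0^1Q_{T\sharp\mu}\,k$, where $k=(\lambda\,\mathrm{Id}-T^\star)\circ Q_\mu$. If $k$ is nondecreasing, $G$ is a maximal correlation and is convex. Conversely, subadditivity on indicator functions makes $r\mapsto\int_{1-r}^1k$ concave, so $k$ is nondecreasing.

Let $d\ge2$ and suppose $G$ is convex, hence subadditive. For a vector $e$, put $P_e(x)=\langle e,x\rangle e$. The functional $\Phi_\mu$ is additive on gradients of convex functions, and $\Phi_\nu$ is subadditive. It follows that
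$$
\Phi_\nu(\mathrm{Id}+P_e)=\Phi_\nu(\mathrm{Id})+\Phi_\nu(P_e).
$$
One coupling must maximize both terms on the right, so $(P_e(X),T^\star(X))$ is optimal. On a set of full measure we obtain
$$
\langle e,x-x'\rangle\langle e,T^\star x-T^\star x'\rangle\ge0\quad\text{for all rational }e.
$$
Thus $T^\star x-T^\star x'$ is a nonnegative multiple of $x-x'$. The multiples agree on every nondegenerate triangle, so $T^\star=a\,\mathrm{Id}+c$.

For such a map, $G$ equals $(\lambda-a)\Phi_\mu$ up to a linear term. This is convex exactly when $a\le\lambda$. ∎

**Proposition 6.2 (Local minima).** *The only local minimizer of $\mathcal L_\lambda$ in $\mathcal H$ is $T^\star$.*

*Proof.* Let $T$ be a local minimizer. On a set $B$, replace $T$ by the Brenier map from $\mu|_B$ to $T\sharp(\mu|_B)$. This preserves $T\sharp\mu$ and moves $T$ by at most $2\|T1_B\|$. Hence $T$ is optimal on every set of sufficiently small measure.

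Taking finite unions of small balls shows that the support of $(\mathrm{Id},T)\sharp\mu$ is cyclically monotone. So $T$ is a Brenier map.

Let $\alpha_t$ be a geodesic from $T\sharp\mu$ to $\nu$. The Brenier maps from $\mu$ to $\alpha_t$ converge to $T$ in $\mathcal H$ as $t\downarrow0$. Their loss is $(1-t)^2\mathcal L_\lambda(T)$, which forces $\mathcal L_\lambda(T)=0$. ∎

### 6.2. A Stationary Point for Every Weight.

One might expect a large weight to compensate for a lack of flatness. This fails even for linear maps between boxes.

**Theorem 6.3.** *Let $\mu$ be uniform on $[0,1]^2\times[-\frac12,\frac12]$, and let $T^\star=\mathrm{diag}(a,1/a,1)$. For all sufficiently large $a$, the map*
$$
T^\circ=\mathrm{diag}(a,1/a,0)
$$
*is stationary for every $\lambda>0$, although $\mathcal L_\lambda(T^\circ)=1/12$.*

The proof builds a pivot that turns the third coordinate upside down, then packs small copies of it near $T^\circ\sharp\mu$.

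*Proof.* Let $J=[-\frac12,\frac12]$. For a compactly supported pivot $\alpha$, put $\gamma_\alpha(r)=\mathbb E[Y_3\mid S_3=r]$.

*Step 1: pivots produce subgradients.* We claim that, for every measure-preserving map $\sigma:J\to J$,
$$
x\mapsto2\big[\lambda(\sigma(x_3)-x_3)-\gamma_\alpha(\sigma(x_3))\big]e_3
\quad\text{belongs to }\partial\mathcal L_\lambda(T^\circ).\tag{11}
$$
Write $(a_1,a_2)=(a,1/a)$. Translating and dilating $\alpha$ leaves $(S,Y)$ unchanged, so assume that $Z_i\in[0,a_i]$ for $i=1,2$.

Let $\chi(r)=\mathrm{dist}(r,2\mathbb Z)$. For each $i=1,2$, choose one of the $n$ branches of $\chi^{-1}$ with values in $[0,n]$, uniformly and independently. Apply it to each of $S_i$, $Y_i/a_i$ and $Z_i/a_i$. Restoring the factors $a_i$ defines $(\tilde S,\tilde Y,\tilde Z)$.

The pair $(\tilde S,\tilde Z)$ is optimal. Indeed, up to marginal terms, the quadratic cost equals
$$
\textstyle\sum_{i\le2}a_i(s_i-z_i/a_i)^2+(s_3-z_3)^2.
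$$
Our unfolding preserves this cost, while folding any competitor by $\chi$ cannot increase it. The same argument with $|y-z|^2$ applies to $(\tilde Y,\tilde Z)$.

Now set
$$
S^n=\big(\tfrac{\tilde S_1}n,\tfrac{\tilde S_2}n,S_3\big),\quad
Y^n=\big(\tfrac{\tilde Y_1}n,\tfrac{\tilde Y_2}n,Y_3\big),\quad
Z^n=\big(\tfrac{\tilde Z_1}n,\tfrac{\tilde Z_2}n,\tfrac{Z_3}{n^2}\big).
$$
Both scalar products with the pivot are multiplied by $n^{-2}$, so both pairs remain optimal. Moreover $S^n\sim\mu$ and $Y^n\sim\nu$. Uniformly,
$$
Z^n=T^\circ S^n+O(1/n),\qquad Y^n=T^\circ S^n+Y_3e_3+O(1/n).
$$

Write $Z^n=F_n(S^n)$ and $T_n(x)=F_n(x_1,x_2,\sigma(x_3))$. These maps are regular and converge to $T^\circ$. If $Y_3=y(S)$, then the third coordinate of $Y^n$, as a function of $S^n=s$, is $y(\chi(ns_1),\chi(ns_2),s_3)$. By periodic averaging it converges weakly to $\gamma_\alpha(s_3)$. Passing to the weak limit in (2) proves (11).

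*Step 2: reversing heights.* Put equal masses on the points
$$
z^{ik}=\big(a^{-1/2}(i+k),\;a^{1/2}i,\;2i+k\big),\qquad1\le i\le200,\quad1\le k\le10.
$$
Call the atoms with a common $i$ a row, and those with a common $i+k$ a column.

Consider their optimal cells in $\mu$ as $a\to\infty$. The plan that first sorts rows by $s_2$, and then sorts each row by $s_3$, maximizes the leading term $\mathbb E[iS_2]$ of the correlation. Among such maximizers, it uniquely maximizes the next term $\mathbb E[(2i+k)S_3]$. Comparison with this plan shows that the optimal plans converge to it. The cell of $(i,k)$ therefore converges in measure to
$$
\big\{s_2\in[\tfrac{i-1}{200},\tfrac i{200}],\ \ \tfrac12+s_3\in[\tfrac{k-1}{10},\tfrac k{10}]\big\}.
$$
Cells are convex, so the convergence also holds in Hausdorff distance.

For $\nu$, rescale the box to the cube. The factors $a^{1/2}$ and $a^{-1/2}$ are then exchanged. The limit first sorts columns by $y_1$, and then sorts each column by $y_3$. Within a column, $2i+k$ *decreases* with $k$. In a column of ten atoms, the limiting cell of $(i,k)$ thus has $\frac12-y_3\in[\frac{k-1}{10},\frac k{10}]$. Shorter columns meet only the first nine and the last nine rows.

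Fix $a$ large. Whenever $S$ and $Y$ lie in the two cells of one atom and $S_2\in[0.05,0.95]$, we have $|S_3+Y_3|\le1/9$. In all cases $|S_3+Y_3|\le1$.

Spread the atoms over balls whose radii tend to zero. By stability of optimal plans, a subsequence of the resulting couplings $(S,Y)$ converges to one with these properties. The functions $\gamma_\alpha$ converge weakly to its conditional mean $\gamma$. Therefore (11) holds for $\gamma$, and
$$
\int_J\gamma=0,\qquad|\gamma(r)+r|\le\tfrac19+\tfrac1{10}<\tfrac14\quad\text{a.e.}
$$
Integrating over $[r,\frac12]$ when $r\ge0$, and over $[-\frac12,r]$ when $r\le0$, gives
$$
\int_r^{1/2}\gamma\le0\qquad\text{for all }r\in J.\tag{12}
$$

*Step 3: separation.* Let $v\in\mathcal H$ and $\bar v(r)=\mathbb E[v_3(X)\mid X_3=r]$. By Ryff (1970), $\bar v=v^\uparrow\circ\sigma$, with $v^\uparrow$ nondecreasing and $\sigma$ measure-preserving. The subgradient $\xi$ given by (11) for $\gamma$ and this $\sigma$ satisfies
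$$
\tfrac12\langle\xi,v\rangle=\lambda\int_J(v^\uparrow-\bar v)(r)\,r\,dr-\int_Jv^\uparrow\gamma\ \ge0.
$$
The first integral is nonnegative by the rearrangement inequality, and the second is nonpositive by (12). No direction separates $0$ from the closed convex set $\partial\mathcal L_\lambda(T^\circ)$, so $T^\circ$ is stationary.

Finally, $\mathcal M(T^\circ)=0$ and $W_2^2(T^\circ\sharp\mu,\nu)=\int_Jr^2dr=1/12$. ∎

By Proposition 6.2, $T^\circ$ is not a local minimum. The theorem rules out a general version of Corollary 4.2, but it does not say that typical trajectories stop at $T^\circ$.

**Conclusion.** For flat pairs, the Monge gap cancels enough of the fitting loss's nonconvexity for the sum to behave like a regression at every map. In the box example, increasing the weight leaves a spurious stationary point in place, whereas matching the fitting metric to $T^\star$ makes the objective convex for $\lambda\ge1$. This suggests tuning the metric as well as the weight. We do not know whether large weights suffice for all well-conditioned planar problems, or whether the operator norm can replace the Hilbert–Schmidt norm in the Gaussian convergence result.

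## A. Proof of Proposition 3.3

Let $p$ and $q$ be the densities of $\mu$ and $\nu$. Whenever $L=\mathrm{Lip}(b)\le1/2$, define $R_0$ by
$$
R_0+\tfrac12b(R_0)=\tfrac12(S+Y).
$$
Then $R_0-\bar S=\frac12(b(S')-b(R_0))$, which implies
$$
|R_0-\bar S|\le\tfrac L2|S'-S|.\tag{13}
$$
By (3) and a change of variables, the density $\beta_0$ of $R_0$ satisfies
$$
\beta_0(R_0)\le\sqrt{p(S)q(Y)}\,\det\big(I_d+\tfrac12\nabla b(R_0)\big)\quad\text{a.s.}\tag{14}
$$
If $\|\nabla b\|_{\rm HS}\le\varepsilon\le1/2$, apply $\frac{(1+r/2)^2}{1+r}=1+\frac{r^2}{4(1+r)}$ to each eigenvalue of $\nabla b$. This gives
$$
\det(I_d+\tfrac12\nabla b)\le e^{\varepsilon^2/4}\sqrt{\det(I_d+\nabla b)}.\tag{15}
$$

### A.1. Gaussian Perturbations

We first show that $|b|\le\varepsilon$ and $\|\nabla b\|_{\rm HS}\le\varepsilon$. We differentiate the Monge–Ampère equation, as in Caffarelli (2000) and Kolesnikov (2010).

Put $V_i=|x|^2/2+g_i$, $\delta=\varepsilon/2$ and $H=\nabla^2u_\star$. The potential $u_\star$ is smooth (Cordero-Erausquin and Figalli, 2019). Caffarelli's contraction theorem says that $\nabla^2V_0\preceq c_0I_d$ and $\nabla^2V_1\succeq c_1I_d$ imply $H\preceq\sqrt{c_0/c_1}\,I_d$. Applied in both directions, it gives $\|H^{\pm1}\|_{\rm op}^2\le(1+\delta)/(1-\delta)$.

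The operator
$$
\mathcal AF=\mathrm{tr}(H^{-1}\nabla^2F)-\langle\nabla V_1(T^\star),\nabla F\rangle
$$
equals $p^{-1}\mathrm{div}(pH^{-1}\nabla F)$. It obeys the following maximum principle. Suppose $F\in C^{1,1}_{\rm loc}$ has polynomial growth and $\mathcal AF>0$ a.e. on $\{F>c\}$. For standard cutoffs $\zeta\uparrow1$, integration by parts gives
$$
\int\zeta^2(F-c)_+\mathcal AF\,d\mu\le\int(F-c)_+^2\langle H^{-1}\nabla\zeta,\nabla\zeta\rangle\,d\mu\longrightarrow0.
$$
Hence $F\le c$.

Differentiating $\log\det H=V_1(T^\star)-V_0$ once and twice yields
$$
\mathcal Ab=b+\nabla g_1(T^\star)-\nabla g_0,\qquad
\mathcal AH\succeq H^2-I_d+H\nabla^2g_1(T^\star)H-\nabla^2g_0.
$$
The first identity gives $\mathcal A|b|^2\ge2|b|(|b|-\varepsilon)$, so $|b|\le\varepsilon$.

Next, $F=\|(H-I_d)_+\|_{\rm HS}^2$ is a convex $C^{1,1}$ function of $H$, with gradient $2(H-I_d)_+\succeq0$. Therefore
$$
\mathcal AF\ge4\sqrt F\Big(\sqrt F-\frac\delta{1-\delta}\Big),
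$$
and $\sqrt F\le\delta/(1-\delta)$. Exchanging $\mu$ and $\nu$ gives the same bound for $(H^{-1}-I_d)_+$, which dominates $(I_d-H)_+$. Thus $\|\nabla b\|_{\rm HS}\le\sqrt2\,\delta/(1-\delta)\le\varepsilon$.

Now let $s,y$ have midpoint $n$ and distance $\ell$. Then
$$
\Big|\tfrac12V_0(s)+\tfrac12V_1(y)-\tfrac12(V_0+V_1)(n)-\tfrac{\ell^2}8\Big|\le\tfrac{\varepsilon\ell}4.
$$
The pairs $(S,Y)$ and $(R_0,T^\star R_0)$ share a midpoint. The second has $\ell\le\varepsilon$, and $\ell^2/8-\varepsilon\ell/4\ge-\varepsilon^2/8$ for all $\ell$. Hence
$$
\sqrt{p(S)q(Y)}\le e^{\varepsilon^2/2}\sqrt{p(R_0)q(T^\star R_0)}
=\frac{e^{\varepsilon^2/2}\,p(R_0)}{\sqrt{\det H(R_0)}}.
$$
By (14) and (15), $\beta_0\le e^{3\varepsilon^2/4}p\le(1+\varepsilon^2)p$. In view of (13), we can take $R=R_0$.

### A.2. Boxes

The $i$-th coordinate of $R_0$ is $(S_i+a_iS_i')/(1+a_i)$, so $R_0$ lies in the source box. Equations (14) and (15) give $\beta_0\le e^{\varepsilon^2/4}p$. Again take $R=R_0$.

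### A.3. Convex Bodies

Here $R_0$ may leave the body $\Omega$, and we move it back along rays. Center the two balls at the origin. By (14),
$$
|\Omega|\,\beta_0\le e^{2dL}\le1+\varepsilon^2/2.
$$

Write $x=v^{1/d}\omega$ with $\omega\in\partial\Omega$ and $v\ge0$. Then $dx/|\Omega|=dv\,\pi(d\omega)$, where $\pi$ is the cone probability measure. In these coordinates the density of $R_0$ is at most $1+\varepsilon^2/2\le2$.

Let $o=(v(R_0)-1)_+$ be the overshoot. The gauge of $\Omega$ is $1/r$-Lipschitz and $\bar S\in\Omega$, so (13) gives
$$
o\le dL|S'-S|/r\le\varepsilon^2/50.
$$
Let $m(\omega)$ be the integral of the density over $v>1$ on the ray $\omega$. The density bound gives $m\le\varepsilon^2/25$. It also shows that the integral of $o^2$ on that ray is at least $m^3/12$. Hence $\int m^3d\pi\le12\|o\|^2$.

If $R_0\in\Omega$, set $R=R_0$. Otherwise keep $\omega$ and redraw $v$ uniformly in $[1-2m(\omega)/\varepsilon^2,\,1]\subset[\frac12,1]$. This adds at most $\varepsilon^2/2$ to the density, so $\mathrm{law}(R)\le(1+\varepsilon^2)\mu$.

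The change in $v$ has $L^2$ norm at most $(1+2\sqrt{12}/\varepsilon^2)\|o\|\le8\|o\|/\varepsilon^2$. For $v\ge1/2$, the map $v\mapsto v^{1/d}\omega$ is $2\kappa r/d$-Lipschitz. Therefore
$$
\|R-\bar S\|\le\Big(\frac L2+\frac{16\kappa L}{\varepsilon^2}\Big)h\le\varepsilon h.\qquad∎
$$
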